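\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,array}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eqdef}{\mathrel{:=}}
\begin{document}
\title{Lempel--Ziv Parsing with Polynomially Growing Windows: Critical Exponents and Worst Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In LZ77 coding with match-length-dependent windows, a match of length $\ell$ is confined to the last $W(\ell)$ symbols. Consider binary inputs of length $n$ with at most $Am^s$ distinct substrings of each length $m$, and logarithmic token costs. Greedy parsing is known to attain the minimax code length on this class, up to a constant factor, if the full window starts at length $O(\log n)$. We ask how small the windows can be. For fixed $s>1$ and $A\ge2$, windows of order $\ell^\alpha$ have two critical exponents. If $\alpha<s$, some inputs need $\Omega(n)$ phrases under every parser. If $s\le\alpha\le s+1$, the worst case is $n^{(s-1)/(\alpha-1)+o(1)}$ bits. If $\alpha>s+1$, greedy parsing attains the minimax order $n^{1-1/s}\log n$, and at $\alpha=s+1$ this depends on the constant in front of $\ell^\alpha$. More generally, for fixed $s>1$ and every schedule, a shortest-path problem on the length scales gives the worst-case code length of both greedy and minimum-cost parsing within a factor $n^{o(1)}$. It follows that a fixed nondecreasing schedule attains the minimax order for all $s\ge1$ and $A\ge2$ exactly when it grows faster than every polynomial. We also find the largest order of full-window threshold that is safe for every choice of the shorter windows. Finally, as the LZ77 phrase count $z$ grows, windows $\ell^\alpha$ with $\alpha>1$ can raise it to $z^{(1+o(1))\log_\alpha\log n}$, and no higher.
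\end{abstract}

\begin{IEEEkeywords}
Data compression, Lempel--Ziv coding, LZ77, sliding window, substring complexity, minimax code length, greedy parsing.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
An LZ77 coder~\cite{LZ77} describes its input by literals and by copies of earlier text. In the WLZ family studied by Wu~\cite{Wu}, the reach of a copy depends on its length $\ell$ through a schedule $W(\ell)$. Small windows shorten the distance fields and shrink the search indexes~\cite{WuCodecs}. They also make the dictionary irregular, because a piece of an admissible match may be too short for its distance.

Wu shows that this irregularity is harmless on inputs with at most $Am^s$ distinct substrings of each length $m$. If every length beyond $O(\log n)$ has a window comparable to the input length $n$, greedy WLZ is within a constant factor of the best prefix code in the worst case~\cite[Sec.~V-E]{Wu}. This hypothesis makes the schedule grow exponentially, from nothing to $n$ within $O(\log n)$ lengths. Yet the inputs have only polynomially many substrings of each length. How small can the windows be, and what is lost when they are smaller?

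A first guess is that $W(\ell)$ only has to exceed $A\ell^s$ by a large factor, since most length-$\ell$ substrings then recur within their windows. The guess is wrong by a full power of $\ell$. The exceptional positions can be the same at every scale. They then form a Cantor-like set, and every parser must start a phrase near each of its points. This paper determines the largest such set that a schedule permits. All lower bounds hold for binary inputs and for every parser, and all upper bounds hold for greedy parsing. The contributions are as follows.
\begin{enumerate}
\item \emph{Two critical exponents} (Theorem~\ref{thm:power}). Fix $s>1$ and $A\ge2$, and let $W(\ell)$ be of order $\ell^\alpha$. The worst-case phrase count is linear in $n$ for $\alpha<s$. For $s<\alpha\le s+1$ it is $n^{(s-1)/(\alpha-1)}$, up to a power of $\log n$. For $\alpha>s+1$, greedy parsing attains the minimax order. For $s=1$ and $\alpha>1$ the count is a power of $\log n$, with an exponent that grows with $A$.
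\item \emph{A formula for every schedule} (Theorem~\ref{thm:general}). Each schedule, monotone or not, defines a weighted graph on the $\log n$ dyadic length scales. For fixed $s>1$, the largest distance to the top scale is the logarithm of the worst-case code length, up to $O(\sqrt{\log n}\,\log\log n)$. The formula is the same for greedy and for minimum-cost parsing.
\item \emph{What a schedule needs} (Corollaries~\ref{cor:growth} and~\ref{cor:threshold}). A nondecreasing schedule that does not depend on $n$ attains the minimax order for all $s$ and $A$ if and only if $\log W(\ell)/\log\ell\to\infty$. When the short windows are arbitrary, the full-window threshold $O(\log n)$ of~\cite{Wu} can be raised to $O((n^{1-1/s}\log n)^{1/s})$ for $s>1$ and to $O((\log n)^2)$ for $s=1$. Both orders are best possible.
\item \emph{Comparison with LZ77 on every input} (Corollary~\ref{cor:lz}). With $W(\ell)=\lceil\ell^\alpha\rceil$ and $\alpha>1$, an input with $z$ ordinary LZ77 phrases has at most $z^{(1+o(1))\log_\alpha\log n}$ greedy phrases as $z\to\infty$. The exponent is attained.
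\end{enumerate}

For a codec, the positive results allow windows to be restricted far beyond the short lengths. With quadratic substring complexity, for example, distance fields of $3.1\log\ell$ bits keep the minimax order, and only matches longer than about $n^{1/3.1}$ need the whole history. The negative results show that below the critical exponents no parser can make up the loss.

\emph{Related work.} The closest work is~\cite{Wu}, from which we take the model and the minimax orders. Its spacing lemma counts short phrases at one scale, and its transfer theorem pays for each reference phrase in proportion to the full-window threshold. It gives no condition on the windows that is necessary for the minimax orders. Raskhodnikova et al.~\cite{RRRS} bound the ordinary LZ77 phrase count by substring complexity. Kociumaka, Navarro, and Prezza~\cite{KNP} count marked blocks scale by scale, and obtain lower bounds from sparse strings with perturbed gaps. The shifting argument in our Lemma~\ref{lem:sparse} is a local form of this known count; see also~\cite[Lemma~3]{StuckyMack}. Multiplying local covering bounds along a chain of scales is familiar from the Assouad spectrum of a fractal set~\cite{FraserYu}, and nested periodic patterns of polynomial complexity occur in Toeplitz words~\cite{CK}. Other studies of LZ77 vary the cost of a distance~\cite{FNV,Kosolobov} or bound the depth of references~\cite{Bannai}. Repeats whose distance is at most a constant times their length are known as gapped repeats~\cite{Gapped}. We know of no earlier determination of the worst case as a function of the schedule.

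\emph{Organization.} Section~\ref{sec:model} sets out the model. Section~\ref{sec:basic} proves a counting bound for greedy parsing and constructs the hard inputs. Section~\ref{sec:power} applies both to polynomial windows, and Section~\ref{sec:general} to arbitrary schedules. Section~\ref{sec:needs} derives the three corollaries.

\section{Parsing Model and Notation}
\label{sec:model}
This section defines the parses, their costs, and the input classes. Logarithms without a subscript are to base two, and $N\eqdef\lceil\log n\rceil$ with $n\ge4$.

\emph{Schedules and parses.} A schedule assigns to each length $\ell\ge1$ a window $W(\ell)\in\{0,1,2,\ldots,\infty\}$. The value $0$ marks an unsupported length, and $\infty$ is the full window. Unless stated otherwise, a schedule may depend on $n$ and need not be monotone. A match $(\ell,d)$ at position $i$ of $x=x_1^n$ is admissible if
\[
 i+\ell-1\le n,\qquad 1\le d\le\min\{i-1,W(\ell)\},\qquad
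 x_i^{i+\ell-1}=x_{i-d}^{i-d+\ell-1}.
\]
Overlaps are allowed. A parse cuts $x$ into phrases, each a literal or an admissible match. The greedy parser takes a longest admissible match when there is one, and a literal otherwise. Let $z_W(x)$ be its phrase count, and let $z_W^*(x)$ be the least phrase count of any parse.

\emph{Code lengths.} The decoder knows $n$, the schedule, and a prefix code for the tokens. A literal costs $b\ge1$ bits. A match costs $a(\ell)+\lceil\log\min\{W(\ell),n\}\rceil$ bits, where $1\le a(\ell)\le a_0+a_1\log(\ell+1)$. The numbers $b,a_0,a_1$ are fixed, and implied constants may depend on them. As in~\cite{Wu}, the greedy encoder writes a phrase as literals when that is cheaper, without moving the phrase boundaries. Let $C_W(x)$ be its code length and $C_W^*(x)$ the minimum over all parses. Then
\begin{equation}
 z_W^*\le C_W^*\le C_W\le O(\log n)\,z_W,\qquad
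 C_W^*\le O(\log n)\,z_W^*,\qquad C_W\le bn.
 \label{eq:costs}
\end{equation}

\emph{Input classes.} Let $D_m(x)$ count the distinct length-$m$ substrings of $x$. For $s\ge1$ and $A\ge2$, put
\[
 \mathcal F_{n,s,A}\eqdef\{x\in\{0,1\}^n: D_m(x)\le Am^s\text{ for all }m\ge1\}.
\]
A bar denotes the maximum over this class, as in $\overline z_W$ and $\overline C{}_W^*$. Let $L^*$ be the least worst-case length on the class of a prefix code for $\{0,1\}^n$. For fixed $s$ and $A$, it is shown in~\cite[Sec.~V-E]{Wu}, with the converse for $s=1$ taken from~\cite{KNP}, that
\begin{equation}
 L^*=\Theta(\psi_s(n)\log n),\qquad
 \psi_s(n)\eqdef\begin{cases}n^{1-1/s},&s>1,\\ \log n,&s=1.\end{cases}
 \label{eq:minimax}
\end{equation}
We call this the \emph{minimax order}. By~\eqref{eq:costs}, every schedule has $\overline z{}_W^*=\Omega(\psi_s(n))$, and greedy parsing attains the minimax order whenever $\overline z_W=O(\psi_s(n))$.

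\emph{Levels and jumps.} For a level $j\in\{0,\ldots,N\}$, define
\[
 V_j\eqdef\max\{W(\ell):2^j\le\ell<2^{j+1}\},\qquad
 \mu_j\eqdef(s-1)j+\log A.
\]
A pair $(j,k)$ with $j<k\le N$ is a \emph{jump} if $2^k\le V_j$. Thus a jump records that some match of length about $2^j$ can reach across $2^k$ symbols.

\section{Basic Bounds: Sparse Starts and Labeled Trees}
\label{sec:basic}
This section develops the two tools of the paper. Subsection~\ref{sec:sparse} shows that each jump limits how densely greedy phrases can start. Subsection~\ref{sec:trees} builds inputs that come close to all these limits at once.

\subsection{Counting greedy starts across scales}
\label{sec:sparse}
A \emph{$j$-block} is an interval $(y,y+2^j]$ with $y$ a multiple of $2^j$. Let $S_j$ be the set of starts of greedy phrases shorter than $2^j$, and let $F_j$ count the $j$-blocks that meet $S_j$. Note that $F_N\le1$.

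\begin{lemma}[Sparse starts]
\label{lem:sparse}
Let $x$, over any alphabet, satisfy $D_m(x)\le Am^s$ for all $m$, and put $c_s\eqdef4^s+5$. Then $z_W(x)\le2\sum_{j=1}^NF_j$, and
\begin{align}
 F_j&\le2^{k-j}F_k&&\text{for all }j\le k,\label{eq:step}\\
 F_j&\le c_s2^{\mu_j}F_k&&\text{for every jump }(j,k).\label{eq:jump}
\end{align}
\end{lemma}

\noindent\emph{Proof.}
Every phrase is shorter than $2^N$. A $j$-block holds at most two starts of phrases with length in $[2^{j-1},2^j)$, which gives the bound on $z_W$. Since $S_j\subseteq S_k$, every $j$-block counted by $F_j$ lies in a $k$-block counted by $F_k$. This gives~\eqref{eq:step}.

For a jump $(j,k)$, put $h\eqdef2^j$ and choose $\ell\in[h,2h)$ with $W(\ell)\ge2^k$. Fix a $k$-block, and consider the $j$-blocks $(y,y+h]$ inside it that meet $S_j$. Discard those with $y=0$ or $y+4h-1>n$; there are at most five. For each remaining block, pick $i\in S_j$ in it and take the $h$ substrings of length $4h$ that start in $(y-h,y]$. Each of them covers the positions $[i,i+\ell-1]$.

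All the chosen starting positions are distinct, and they differ by less than $2^k$. If two of the substrings were equal, the point $i$ belonging to the later one would have an admissible match of length $\ell\ge2^j$. This contradicts $i\in S_j$. The substrings are therefore distinct, and the $k$-block contains at most $D_{4h}/h+5\le c_sAh^{s-1}$ of the blocks counted by $F_j$. \hfill$\square$

Suppose that $(j,k)$ is a jump for every $j$ with $k'\le j<k$, where $k\ge1$. For fixed $s$ and $A$, the lemma gives
\begin{equation}
 \sum_{j=k'}^kF_j\le F_k\sum_{j=0}^k\min\{2^{k-j},c_s2^{\mu_j}\}
 =O(\psi_s(2^k))\,F_k.
 \label{eq:band}
\end{equation}
Indeed, for $s>1$ the sum splits at $j=k/s$ into two geometric series, and for $s=1$ its terms are bounded. With the full window, \eqref{eq:band} recovers the known bound for LZ77.

\subsection{Inputs that defeat every parser}
\label{sec:trees}
The hard input is a tree written from left to right, with a label at each end of every node. A match that covers a leaf must copy a label whose size is related to the length of the match. Labels are reused, which keeps the substring complexity low, but only beyond the reach of such matches.

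\emph{Labels.} Write $[g]\eqdef0^{g-1}1$ and call this a \emph{gap word}. Fix an integer $\nu\ge1$ and put $\rho\eqdef3\nu+2$. For $j\ge2$, a \emph{level-$j$ label} is a word
\[
 [2^j]\,[2^j]\,[g_1]\,[3\cdot2^j-g_1]\cdots[g_\nu]\,[3\cdot2^j-g_\nu],
 \qquad 2^j<g_1,\ldots,g_\nu<2^{j+1}.
\]
There are $(2^j-1)^\nu$ such labels, each of length $\rho2^j$, and all their gap words have lengths in $[2^j,2^{j+1})$.

In a concatenation of labels followed by zeros, a label occurs only where it was placed. To see this, note that the ones in an occurrence force consecutive gap words $[2^j],[g_1],\ldots,[3\cdot2^j-g_\nu]$. A gap word $[2^j]$ followed by a different gap word can only be the second gap word of a level-$j$ label. The remaining gap words then identify that label.

\emph{Trees.} Fix levels $2\le j_0\le J\le N$, positive integers $q_j$ for $j_0<j\le J$, and powers of two $M_{j_0}\le\cdots\le M_J$. At level $j$, choose $2M_j$ distinct labels $u_j(v),u'_j(v)$, indexed by $v$ modulo $M_j$. Define
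\begin{align*}
 U_{j_0}(v)&\eqdef u_{j_0}(v)\,u'_{j_0}(v),\\
 U_j(v)&\eqdef u_j(v)\,U_{j-1}(q_jv)\cdots U_{j-1}(q_jv+q_j-1)\,u'_j(v)\qquad(j>j_0).
\end{align*}
Since $M_{j-1}$ divides $M_j$, the word $U_j(v)$ depends only on $v$ modulo $M_j$. With $Q_{j,k}\eqdef\prod_{j<i\le k}q_i$, its length is
\begin{equation}
 L_j=2\rho\sum_{i=j_0}^j2^iQ_{i,j}.
 \label{eq:length}
\end{equation}
The input is $x\eqdef U_J(0)\,0^{n-L_J}$. Its level-$j$ \emph{nodes} are the words $U_j(v)$, $0\le v<Q_{j,J}$, which appear in this order. The nodes of level $j_0$ are the \emph{leaves}. For $j<J$, put
\[
 W_j^+\eqdef\max\{W(\ell):2^{j_0}\le\ell<L_{j+1}\}.
\]

\begin{lemma}[Labeled trees]
\label{lem:tree}
Suppose that either $\nu=\lceil s\rceil$ and $j_0\ge s+\log A$, or $\nu=\lceil sN\rceil$ and $A\le n$. Suppose also that
\begin{enumerate}
\item[(i)] $L_J\le n$, and $9M_jL_j\le A2^{sj}$ for $j_0\le j\le J$;
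\item[(ii)] for each $j_0\le j<J$ there is $k\in[j,J]$ such that $2Q_{j,k}\le M_j$, and either $k=J$ or $L_k\ge W_j^+$.
\end{enumerate}
Then the labels can be chosen, $x\in\mathcal F_{n,s,A}$, and $z_W^*(x)\ge Q_{j_0,J}$.
\end{lemma}

\noindent\emph{Proof.}
Condition (i) and $L_j\ge2^j$ give $2M_j\le2^{\mu_j}$. For the first choice of $\nu$, we have $2^{\mu_j}\le2^{s(j-1)}\le(2^j-1)^\nu$. For the second, $2^{\mu_j}\le2^{sN}\le3^\nu\le(2^j-1)^\nu$. So there are enough labels.

Next we bound $D_m(x)$. If $m\le2^{j_0}$, a length-$m$ substring contains at most one $1$, so $D_m\le m+1\le Am^s$. If $m>2^{J+1}$, every substring starts inside $U_J(0)$ or consists of zeros, so $D_m\le L_J+1\le Am^s$.

Now let $2^j<m\le2^{j+1}$ with $j_0\le j\le J$, so that $L_j\ge5m$. The input consists of level-$j$ nodes, gap words of length at least $m$, and the final zeros. A length-$m$ substring that meets no level-$j$ node contains at most one $1$. Any other lies within some node $U_j(v)$ extended by $m-1$ symbols on each side. The left extension is a suffix of $U_j(v-1)$ or is $0^{m-2}1$. The right extension is a prefix of $U_j(v+1)$ or is $0^{m-1}$. The ends of the input only truncate these words. There are thus at most $4M_j$ extended nodes, each with at most $2L_j$ substrings of length $m$. Hence
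\[
 D_m\le8M_jL_j+m+1\le9M_jL_j\le Am^s.
\]

Finally, suppose that an admissible match $(\ell,d)$ covers a whole leaf. Let $j$ be the highest level at which it covers a whole label of an ancestor of that leaf, counting the leaf itself. Let $v$ be the index of this ancestor. The label also occurs $d$ symbols earlier, so it was placed in a level-$j$ node $v'<v$ with $v'\equiv v\pmod{M_j}$. In particular $j<J$. The match covers neither label of the level-$(j+1)$ ancestor, so it lies strictly inside that node. Therefore $2^{j_0}\le\ell<L_{j+1}$, and $d\le W_j^+$.

Take $k$ from (ii). At least $2Q_{j,k}-1$ indices lie strictly between $v'$ and $v$. They include all level-$j$ descendants of some level-$k$ node, and that whole node lies between the two labels. So $k<J$ and $d>L_k\ge W_j^+$, a contradiction. No match covers a leaf, and hence every parse starts a phrase in each of the $Q_{j_0,J}$ leaves. \hfill$\square$

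The following form is convenient when a level-$j$ node is not much longer than $2^j$.

\begin{corollary}[Thin trees]
\label{cor:thin}
Choose $\nu$ as in Lemma~\ref{lem:tree}. Suppose that $L_j\le\Lambda2^j$ for all $j$, and that $\Lambda2^J\le n$. Suppose that for each $j_0\le j<J$ there is $k\in[j,J]$, with $k=J$ or $2^k\ge W_j^+$, such that
\begin{equation}
 \log Q_{j,k}\le\mu_j-\log(36\Lambda).
 \label{eq:thin}
\end{equation}
Then $\overline z{}_W^*\ge Q_{j_0,J}$.
\end{corollary}

\noindent\emph{Proof.}
The claim is trivial if $J=j_0$. Otherwise~\eqref{eq:thin} at $j_0$ gives $2^{\mu_j}\ge36\Lambda$ for all $j\ge j_0$. Let $M_j$ be the largest power of two not exceeding $2^{\mu_j}/(9\Lambda)$. These numbers are nondecreasing and satisfy (i). Also $M_j>2^{\mu_j}/(18\Lambda)\ge2Q_{j,k}$ and $L_k\ge2^k$, which gives (ii). \hfill$\square$

\section{What Polynomial Windows Preserve, and What They Lose}
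\label{sec:power}
This section treats a schedule of polynomial growth that does not depend on $n$. Subsection~\ref{sec:exponents} states the result, and Subsections~\ref{sec:upper} and~\ref{sec:lower} prove its two halves. The parameters $s\ge1$, $A\ge2$, $\alpha>1$, and $\kappa>0$ are fixed, and implied constants may depend on them and on the schedule. Put
\[
 \theta\eqdef\frac{s-1}{\alpha-1},\qquad \lambda\eqdef A\kappa^{-\theta}.
\]

\subsection{The two critical exponents}
\label{sec:exponents}

\begin{theorem}[Polynomial windows]
\label{thm:power}
Let $\kappa\ell^\alpha\le W(\ell)\le2\kappa\ell^\alpha$ for all sufficiently large $\ell$.
\begin{enumerate}
\item[(a)] If $\alpha<s$, then $\overline z{}_W^*=\Theta(n)$.
\item[(b)] If $\alpha=s$, then $\overline z{}_W^*=n^{1-o(1)}$.
\item[(c)] If $\alpha>s$, there is a constant $c\ge1$, depending only on $s$ and $\alpha$, such that
\begin{align*}
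 \overline z_W&=O\bigl(\psi_s(n)+n^\theta(\log n)^{\log_\alpha(c\lambda)}\bigr),\\
 \overline z{}_W^*&=\Omega\bigl(\psi_s(n)+n^\theta(\log n)^{\log_\alpha(\lambda/c)}\bigr).
\end{align*}
\end{enumerate}
\end{theorem}

For $s>1$, the exponent $\theta$ equals $1-1/s$ exactly at $\alpha=s+1$. Table~\ref{tab:power} lists the resulting code lengths, which follow from~\eqref{eq:costs} and~\eqref{eq:minimax}. At $\alpha=s+1$, multiplying all windows by a constant can change the order of the code length.

\begin{table}[htbp]
\centering
\caption{Worst-case code length of greedy and of minimum-cost parsing for $s>1$ and windows of about $\kappa\ell^\alpha$.}
\label{tab:power}
\begin{tabular}{|l|l|}\hline
Windows&Worst-case code length\\\hline
$\alpha<s$&$\Theta(n)$\\[2pt]
$s\le\alpha<s+1$&$n^{(s-1)/(\alpha-1)+o(1)}$\\[2pt]
$\alpha=s+1$, $\kappa^{1-1/s}<A/(c\alpha)$&$\Omega(L^*(\log n)^\epsilon)$ for some $\epsilon>0$\\[2pt]
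$\alpha=s+1$, $\kappa^{1-1/s}\ge cA$&$\Theta(L^*)$\\[2pt]
$\alpha>s+1$&$\Theta(L^*)$\\\hline
\end{tabular}
\end{table}

The exponent $\theta$ is a dimension. Inside a window of $\ell^\alpha$ symbols, a set of dimension $\theta$ meets $\ell^{(\alpha-1)\theta}$ blocks of length $\ell$. Making these blocks distinct creates $\ell^{1+(\alpha-1)\theta}$ substrings of length $\ell$, and the class allows $\ell^s$.

\subsection{The upper bound}
\label{sec:upper}
The upper bound needs large windows only at the powers of two.

\begin{proposition}[Greedy parsing]
\label{prop:upper}
If $W(2^j)\ge\kappa2^{\alpha j}$ for all sufficiently large $j$, then
\[
 \overline z_W=O\bigl(\psi_s(n)+n^\theta(\log n)^{\log_\alpha(c_+\lambda)}\bigr),
 \qquad c_+\eqdef2c_s2^{\theta\alpha}.
\]
\end{proposition}

\noindent\emph{Proof.}
Put $N_0\eqdef N$ and $N_{r+1}\eqdef\lceil(N_r-\log\kappa)/\alpha\rceil$. Stop at the first $R$ with $N_R\le j_*$, where $j_*$ is a large constant. The difference $N_r-N\alpha^{-r}$ is bounded independently of $j_*$. Hence $R=\log_\alpha N+O(1)$ and $N_r=O(N\alpha^{-r})$ for $r\le R$. By taking $j_*$ large, we can make all the levels $N_r$ and all the differences $N_r-N_{r+1}$ exceed any given constant.

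For $N_{r+1}\le j<N_r$ we have $V_j\ge\kappa2^{\alpha j}\ge2^{N_r}$, so $(j,N_r)$ is a jump. Moreover $\alpha N_{r+1}\le N_r-\log\kappa+\alpha$, and therefore
\[
 (s-1)N_{r+1}=\theta(\alpha-1)N_{r+1}\le\theta(N_r-N_{r+1}-\log\kappa+\alpha).
\]
With $\eta\eqdef c_+\lambda/2$, induction on~\eqref{eq:jump} gives $F_{N_r}\le\eta^r2^{\theta(N-N_r)}$. Apply~\eqref{eq:band} between consecutive levels $N_r$, and~\eqref{eq:step} below $N_R$. This yields
\[
 z_W=O\Bigl(\sum_{r=0}^RT_r\Bigr),\qquad
 T_r\eqdef\eta^r2^{\theta(N-N_r)}\psi_s(2^{N_r}).
\]

We show that the sum is $O(\psi_s(n)+n^\theta(2\eta)^R)$, using the inequality $\sum_{r\le R}u^r\le2\max\{1,(2u)^R\}$ for $u>0$. If $s=1$, then $\theta=0$ and $T_r=O(N(\eta/\alpha)^r)$, so the sum is $O(N+(2\eta)^R)$. If $s>1$, write $T_r=2^{\theta N}\eta^r2^{\epsilon N_r}$ with $\epsilon\eqdef1-1/s-\theta$. For $\epsilon=0$ the sum is $O(n^\theta(1+(2\eta)^R))$. For $\epsilon>0$, a large $j_*$ makes $T_{r+1}\le T_r/2$, and the sum is at most $2T_0=O(\psi_s(n))$. For $\epsilon<0$, it makes $T_{r+1}\ge2T_r$, and the sum is at most $2T_R=O(n^\theta\eta^R)$. Finally, $(2\eta)^R=\Theta(N^{\log_\alpha(c_+\lambda)})$. \hfill$\square$

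Since all other lengths may be unsupported, the minimax order needs only one fixed-length lookup in each of $\log n$ length classes at each phrase start.

\subsection{The lower bound}
\label{sec:lower}
The lower bound uses only an upper limit on the windows.

\begin{proposition}[Every parser]
\label{prop:lower}
Let $W(\ell)\le2\kappa\ell^\alpha$ for all sufficiently large $\ell$. If $\alpha<s$, then $\overline z{}_W^*=\Omega(n)$. If $\alpha>s$, then
\[
 \overline z{}_W^*=\Omega\bigl(n^\theta(\log n)^{\log_\alpha(\lambda/c_-)}\bigr),
\]
where $c_-\ge1$ depends only on $s$ and $\alpha$.
\end{proposition}

\noindent\emph{Proof.}
Take $\nu=\lceil s\rceil$, and let $j_0\ge s+\log A$ be a large constant.

First let $\alpha<s$. Fix $\beta\in(1,2)$ with $\alpha\beta<s$, and put $q_j\eqdef2^{\lfloor\beta j\rfloor-\lfloor\beta(j-1)\rfloor}\in\{2,4\}$. Then $Q_{i,j}$ is within a factor two of $2^{\beta(j-i)}$. By~\eqref{eq:length},
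\[
 L_j\le c_12^{\beta j},\qquad L_{j+1}\le6L_j,\qquad L_k\ge Q_{j,k}L_j,
\]
where $c_1$ does not depend on $j_0$. Let $J$ be the largest level with $L_J\le n$. For $j<J$ we have $W_j^+\le2\kappa(6L_j)^\alpha$. Let $k$ be the least level in $[j,J]$ with $Q_{j,k}L_j\ge W_j^+$, or $J$ if there is none. Then
\[
 Q_{j,k}\le\max\{1,4W_j^+/L_j\}\le c_22^{\beta(\alpha-1)j},
\]
where $c_2\ge1$ does not depend on $j_0$. Let $M_j$ be the least power of two that is at least $2c_22^{\beta(\alpha-1)j}$. Condition (ii) of Lemma~\ref{lem:tree} holds. Since $M_jL_j\le4c_1c_22^{\alpha\beta j}$ and $\alpha\beta<s$, condition (i) holds for large $j_0$. As $n<6L_J\le6c_12^{\beta J}$, there are $Q_{j_0,J}=\Omega(n)$ leaves.

Now let $\alpha>s$, so that $0\le\theta<1$. Put
\[
 \gamma\eqdef\log(\lambda/c_-),\qquad \phi(j)\eqdef\theta j+\gamma\log_\alpha j,
\]
with $c_-$ to be chosen. If $\theta=0$ and $\gamma\le0$, the claim is trivial. Otherwise, for large $j_0$, the derivative of $\phi$ on $[j_0,\infty)$ lies between $0$ and $\theta'\eqdef(1+\theta)/2$. Put $q_j\eqdef2^{\lfloor\phi(j)\rfloor-\lfloor\phi(j-1)\rfloor}$. Then $Q_{i,j}\le2\cdot2^{\theta'(j-i)}$, and~\eqref{eq:length} gives
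\[
 L_j\le\Lambda2^j,\qquad \Lambda\eqdef\frac{4\rho}{1-2^{\theta'-1}}.
\]
This $\Lambda$ depends only on $s$ and $\alpha$. Take $J\eqdef\lfloor\log(n/\Lambda)\rfloor$.

For $j_0\le j<J$ we have $W_j^+\le2^{k'}$, where $k'\eqdef\lceil\alpha j+\log\kappa+1+\alpha\log(2\Lambda)\rceil$. For large $j_0$, we also have $k'\ge j$ and $\gamma\log_\alpha(k'/j)\le\gamma+1$. With $k\eqdef\min\{k',J\}$,
\begin{align*}
 \log Q_{j,k}&\le\phi(k')-\phi(j)+1\\
 &\le(s-1)j+\theta\log\kappa+\gamma+c_3=\mu_j-\log c_-+c_3,
\end{align*}
where $c_3\eqdef4+\alpha\log(2\Lambda)$. The choice $c_-\eqdef36\Lambda2^{c_3}$ gives~\eqref{eq:thin}. Corollary~\ref{cor:thin} now yields
\[
 \overline z{}_W^*\ge2^{\phi(J)-\phi(j_0)-1}=\Omega\bigl(n^\theta(\log n)^{\gamma/\log\alpha}\bigr),
\]
which is the claim. \hfill$\square$

\noindent\emph{Proof of Theorem~\ref{thm:power}.}
Part (a) is the first case of Proposition~\ref{prop:lower}. For (b), apply its second case with exponents that decrease to $s$. For (c), take $c\eqdef\max\{c_+,c_-\}$ and recall that $\overline z{}_W^*=\Omega(\psi_s(n))$. \hfill$\square$

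\section{Arbitrary Schedules: A Shortest-Path Formula}
\label{sec:general}
This section shows that inequalities~\eqref{eq:step} and~\eqref{eq:jump} account for the worst case of every schedule. Chaining them is a shortest-path problem, and the distances in that problem tell the hard input where to branch.

The \emph{scale graph} has the levels $0,\ldots,N$ as vertices. Its edges are the \emph{steps} $(j,j+1)$, of weight $1$, and the jumps $(j,k)$, of weight $\mu_j$. Let $f(j)$ be the least weight of a path from $j$ to $N$, and put
\[
 \Phi\eqdef\max_jf(j)\le N,\qquad
 K\eqdef\begin{cases}\sqrt\Phi,&s>1,\\ \Phi/\log A,&s=1.\end{cases}
\]

\begin{theorem}[Worst case of a schedule]
\label{thm:general}
Fix $s\ge1$. Uniformly over $n\ge4$, $2\le A\le n$, and all schedules, each of $\log\overline z_W$, $\log\overline z{}_W^*$, $\log\overline C_W$, and $\log\overline C{}_W^*$ equals
\[
 \Phi+O\bigl((1+K)\log\log n\bigr).
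\]
\end{theorem}

For $s>1$, the four worst cases are therefore $2^\Phi n^{o(1)}$. For $s=1$, the formula is informative when $\log A$ is large compared with $\log\log n$.

\noindent\emph{Proof.}
By~\eqref{eq:costs} it suffices to bound $\overline z_W$ above and $\overline z{}_W^*$ below. The jumps of a path start at distinct levels, so $p$ jumps have total weight at least $(s-1)p(p-1)/2+p\log A$. A path whose jumps have total weight at most $2\Phi$ thus has $O(1+K)$ jumps.

For the upper bound, apply Lemma~\ref{lem:sparse} along a least-weight path from $j$ to $N$. This gives $\log F_j\le f(j)+O(1+K)$. Summing over $j$ adds $O(\log N)$ to the logarithm.

For the lower bound, take $\nu=\lceil sN\rceil$. Let $\Lambda$ be the least power of two that is at least $2\rho(N+1)$, and put
\[
 \Delta\eqdef(s+1)\log\Lambda+7=O(\log N),\qquad J\eqdef N-1-\log\Lambda.
\]
If $s=1$ and $\log A<2\Delta+2$, then $\Phi=O(K\log N)$ and there is nothing to prove. Otherwise, let $f(j_1)=\Phi$, and let $j_0$ be the least integer $j\ge\max\{j_1,2\}$ with $(s-1)j+\log A\ge2\Delta+2$. Then $j_0-j_1=O(\log N)$. If $j_0>J$, then $\Phi\le N-j_1=O(\log N)$, and again there is nothing to prove. So let $j_0\le J$, and note that $f(j_0)\ge\Phi-O(\log N)$.

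Give each jump from a level $j\ge j_0$ the reduced weight $\mu'_j\eqdef\lfloor\mu_j-\Delta\rfloor\ge\mu_j/2$. Let $\phi(k)$ be the least reduced weight of a path from $j_0$ to $k$. The function $\phi$ is integer valued, and
\begin{equation}
 \phi(k)\le\phi(k+1)\le\phi(k)+1.
 \label{eq:lipschitz}
\end{equation}
The right inequality uses a step. For the left one, take a path to $k+1$. Delete its last edge if that edge starts at $k$, and otherwise replace it by the jump from the same level to $k$.

An optimal path for $\phi(N)$ has reduced weight at most $f(j_0)\le\Phi$. Its jumps have original weight at most $2\Phi$, so there are $O(1+K)$ of them. Restoring their weights gives $f(j_0)\le\phi(N)+O((1+K)\log N)$. Hence
\begin{equation}
 \phi(J)\ge\Phi-O\bigl((1+K)\log N\bigr).
 \label{eq:potential}
\end{equation}

Build the tree with $q_j\eqdef2^{\phi(j)-\phi(j-1)}\in\{1,2\}$. By~\eqref{eq:length}, $L_j\le2\rho(j+1)2^j\le\Lambda2^j$, and $\Lambda2^J=2^{N-1}\le n$. To check~\eqref{eq:thin}, fix $j_0\le j<J$. Since $L_{j+1}\le\Lambda2^{j+1}$, there is a level $i$ with $j_0\le i\le j+\log\Lambda$ and $W_j^+\le V_i$. Let $k$ be the least level in $[j,J]$ with $2^k\ge V_i$, or $J$ if there is none.

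If $k\le j+\log\Lambda+1$, then~\eqref{eq:lipschitz} and $\mu_j\ge\Delta\ge2\log\Lambda+7$ give
\[
 \phi(k)-\phi(j)\le\log\Lambda+1\le\mu_j-\log\Lambda-6.
\]
Otherwise $k-1>i$ and $2^{k-1}<V_i$, so $(i,k-1)$ is a jump. Then
\begin{align*}
 \phi(k)-\phi(j)&\le\phi(i)-\phi(j)+\mu'_i+1\\
 &\le\log\Lambda+\mu_j+(s-1)\log\Lambda-\Delta+1=\mu_j-\log\Lambda-6.
\end{align*}
In both cases $\log Q_{j,k}=\phi(k)-\phi(j)$ satisfies~\eqref{eq:thin}. Corollary~\ref{cor:thin} gives $\overline z{}_W^*\ge2^{\phi(J)}$, and~\eqref{eq:potential} completes the proof. \hfill$\square$

The theorem compares worst cases over the class. It does not say that greedy parsing is close to optimal on each input.

\section{What a Schedule Needs: Growth, Thresholds, and Comparison with LZ77}
\label{sec:needs}
This section draws three consequences. Subsection~\ref{sec:growth} identifies the nondecreasing schedules that work for all classes, Subsection~\ref{sec:threshold} finds how late the full window may start, and Subsection~\ref{sec:lz} compares polynomial windows with ordinary LZ77.

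\subsection{One schedule for all classes}
\label{sec:growth}

\begin{corollary}[Superpolynomial growth]
\label{cor:growth}
For a nondecreasing schedule that does not depend on $n$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\overline C_W=O(L^*)$ for every fixed $s\ge1$ and $A\ge2$.
\item[(b)] $\overline C{}_W^*=O(L^*)$ for every fixed $s\ge1$ and $A\ge2$.
\item[(c)] $\log W(\ell)/\log\ell\to\infty$.
\end{enumerate}
\end{corollary}

\noindent\emph{Proof.}
Clearly (a) implies (b). Under (c), Proposition~\ref{prop:upper} applies with $\kappa=1$ and every $\alpha$. For $s>1$, take $\alpha>s+1$. For $s=1$ we have $c_+=18$, and we take $\alpha=18A$. In both cases $\overline z_W=O(\psi_s(n))$, which gives (a).

Suppose that (c) fails, so that $W(t)\le t^\alpha$ for some $\alpha\ge1$ and infinitely many $t$. For such a $t\ge2$, put $T\eqdef\lfloor\log t\rfloor$, and take $s=\lceil4\alpha\rceil$, $A=2$, and $n=2^{sT}$. By monotonicity, $V_j\le t^\alpha\le2^{sT/2}$ for $j<T$. Every jump $(j,k)$ with $j\ge T/2$ therefore has $k\le sj$: for $j<T$ this follows from $k\le sT/2$, and for $j\ge T$ from $k\le N$. Its weight is then at least $k-j$, so $\Phi\ge N-\lceil T/2\rceil$. Theorem~\ref{thm:general} gives $\log\overline C{}_W^*\ge(s-1/2)T-o(T)$, whereas $\log L^*=(s-1)T+O(\log T)$. Thus (b) fails. \hfill$\square$

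For example, a distance field of $\lceil\log\ell\cdot\log\log(\ell+2)\rceil$ bits suffices for all the classes.

\subsection{The largest safe threshold}
\label{sec:threshold}
The schedules in~\cite{Wu} are arbitrary below a threshold and have the largest window above it. The next corollary determines how large that threshold may be.

\begin{corollary}[Full-window threshold]
\label{cor:threshold}
Fix $s\ge1$ and $A\ge2$, and let $2\le t\le n$. If $W(\ell)=\infty$ for all $\ell\ge t$, then $\overline C_W=O(L^*+t^s)$. If $W(\ell)=0$ for all $\ell<t$, then $\overline C{}_W^*=\Omega(\min\{n,t^s\})$. Hence a threshold $t=t(n)$ guarantees the minimax order for every choice of the shorter windows if and only if $t^s=O(L^*)$.
\end{corollary}

\noindent\emph{Proof.}
For the upper bound, put $j\eqdef\lceil\log t\rceil$. Every pair $(i,N)$ with $j\le i<N$ is a jump. The phrases shorter than $2^j$ start in $F_j\le c_s2^{\mu_j}$ blocks, so they cover at most $2^{j+1}F_j=O(t^s)$ symbols. They cost at most $b$ bits per symbol. By~\eqref{eq:band}, there are $O(\psi_s(n))$ longer phrases, and they cost $O(L^*)$ bits in total.

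For the lower bound with $s=1$, take $x=0^{t-1}10^{n-t}$. A match starting in the first $t$ positions would have to copy the only $1$, so these positions are literals.

For $s>1$, we may assume that $t$ exceeds a large constant. Take $\nu=\lceil s\rceil$, and let $j$ be the largest integer with $2\rho2^j\le t$ and $2^{sj}\le n$. Let $x$ consist of $M\eqdef\lfloor2^{(s-1)j}/\rho\rfloor$ distinct level-$j$ labels followed by zeros. Then $D_m\le m+1$ for $m\le2^j$, and $D_m\le2^{sj}+1$ for all $m$, so $x\in\mathcal F_{n,s,2}$. A match starting in one of the first $M-1$ labels would cover the next label, which occurs only once. All $(M-1)\rho2^j=\Omega(\min\{n,t^s\})$ of these symbols are therefore literals. The last assertion follows because $L^*=o(n)$. \hfill$\square$

\subsection{Comparison with ordinary LZ77}
\label{sec:lz}
Let $z(x)$ be the greedy phrase count when every length has the full window. The last corollary assumes no bound on substring complexity.

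\begin{corollary}[The price of polynomial windows]
\label{cor:lz}
Let $W(\ell)=\lceil\ell^\alpha\rceil$ with fixed $\alpha>1$. There is a constant $c=c(\alpha)$ such that every input of length $n\ge4$, over any alphabet, satisfies
\[
 z_W(x)\le(c\,z(x))^{\log_\alpha\log n+c}.
\]
Conversely, there are binary inputs of each length $n$ such that, as $n\to\infty$, $z(x)\to\infty$ and
\[
 z_W^*(x)\ge z(x)^{(1-o(1))\log_\alpha\log n}.
\]
\end{corollary}

\noindent\emph{Proof.}
The first occurrence of a substring cannot lie inside a copied LZ77 phrase, so it contains the first symbol of some phrase. Thus $D_m\le zm$, and Lemma~\ref{lem:sparse} applies with $s=1$, $A=z$, and $c_s=9$. From any level, at most $\lceil2/(\alpha-1)\rceil$ steps followed by $\log_\alpha N+O(1)$ jumps $(j,\min\{N,\lfloor\alpha j\rfloor\})$ lead to $N$. Therefore $z_W=O(N(9z)^{\log_\alpha N+O(1)})$. Writing $N=\alpha^{\log_\alpha N}$ gives the first bound.

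For the converse, take $s=1$ and $\log A=(\log\log n)^2$. Every jump $(j,k)$ has $k\le\alpha(j+1)+1$. Equivalently, $k+e\le\alpha(j+e)$ with $e\eqdef(\alpha+1)/(\alpha-1)$. Put $G(j)\eqdef\log A\cdot\log_\alpha(j+e)$ and $j_1\eqdef\lceil\log A/\ln\alpha\rceil$. From level $j_1$ on, $G$ increases by at most $1$ along a step and by at most $\log A$ along a jump. Hence
\[
 \Phi\ge G(N)-G(j_1)=(1-o(1))\log A\cdot\log_\alpha\log n.
\]
The error term of Theorem~\ref{thm:general} is now $o(\Phi)$. So some $x\in\mathcal F_{n,1,A}$ has $z_W^*(x)\ge A^{(1-o(1))\log_\alpha\log n}$. Lemma~\ref{lem:sparse} with the full window gives $z(x)=O(AN)=A^{1+o(1)}$, which proves the stated inequality. The first bound then forces $z(x)\to\infty$. \hfill$\square$

\section{Conclusion}
\label{sec:conclusion}
On inputs of polynomial substring complexity, length-dependent windows can be much smaller than the earlier guarantee requires. For complexity $Am^s$ with $s>1$, windows $\ell^\alpha$ give a vanishing worst-case rate when $\alpha>s$ and the minimax order when $\alpha>s+1$. Between these exponents the worst case is a Cantor-like input of dimension $(s-1)/(\alpha-1)$. For general schedules the same obstruction is measured by a shortest path through the length scales, and for $s>1$ no parser improves on the worst case of greedy parsing by more than a factor $n^{o(1)}$.

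Two questions remain. Theorem~\ref{thm:power} locates the critical value of $\kappa^{1-1/s}/A$ at $\alpha=s+1$ only within a constant factor, and it would be interesting to know whether the transition is sharp. Also, our lower bounds assume that every match obeys the schedule. Practical formats such as WZIP exempt recently used distances~\cite{WuCodecs}, which restores part of the suffix closure. We do not know whether such a cache lowers the exponent $s+1$.

\end{document}
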